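\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Winner-Takes-All Equilibria in Large\\ Resource Allocation Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the round-robin resource allocation tournament of Nathaniel and Hassin under the winner-takes-all payoff. This game has been solved for three players and approximated numerically for four and five. We prove that for every sufficiently large number $n$ of players it has an exact symmetric equilibrium, and that draws have probability zero in all its symmetric equilibria. We also determine the marginal distribution of these equilibria to second order as $n\to\infty$. After rescaling, it is the uniform Blotto distribution with an explicit correction of order $\sqrt{(\log n)/n}$. In particular, for large $n$, no Blotto strategy is a symmetric equilibrium. The lower bound on $n$ is not explicit.
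\end{abstract}

\section{Introduction}

We consider a league in which each of $n$ teams divides a fixed budget among its $n-1$ matches before the season starts, and every match goes to the team that spends more on it. If only the champion is rewarded, a team needs an unusually high score, and may be willing to give up expected points in return for variance. We ask how this incentive shapes the equilibrium.

The model is due to Nathaniel and Hassin (2026). When players maximize their total points, they show that every \emph{Blotto strategy}, one whose marginals are uniform between zero and twice the average bid, is a symmetric equilibrium. For the winner-takes-all payoff, they prove that the equal split is the unique symmetric equilibrium with three players. With four and five players they compute approximate equilibria on a grid, and observe a marginal density that rises, roughly exponentially, and then falls sharply. We know of no earlier proof that the winner-takes-all game has an equilibrium for any $n\ge4$.

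We treat all sufficiently large $n$. Theorem~\ref{thm:exist} shows that an exact symmetric equilibrium exists and that every symmetric equilibrium has an atomless marginal. Theorem~\ref{thm:shape} identifies this marginal. With the average bid scaled to $\frac12$, its quantile function is
\[
Q(r)=r+\frac{\theta}{6}\,r(2-3r)+o(\theta),\qquad \theta=\sqrt{\frac{12\log n}{n-1}} .
\]
Thus the Blotto marginal carries over to the winner-takes-all payoff in the limit, and we obtain the leading term of the error.

Existence is a real question in such games, since ties make payoffs discontinuous. Sion and Wolfe (1957) give a Blotto-type game with no value. Roberson (2006) solves the two-player Colonel Blotto game, and Barelli et al.\ (2014) prove existence in two-player majority games. With more players, Boix-Adser\`a et al.\ (2020) and Liu et al.\ (2024) study payoffs that are additive over battlefields, and Whitmeyer (2026) studies players who compete by choosing distributions. Our passage from grids to the continuous game follows a familiar plan (Dasgupta and Maskin, 1986; Liu et al., 2024). The added difficulty here is that the value of winning a match depends on the opponent's entire allocation, through its effect on the rest of the table.

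The trade-off between mean and variance in sports is analyzed by Skinner (2011). We express it by an affine upper bound on the value of a bid, a device from General Lotto games (Myerson, 1993; Hart, 2008). The top score in tournaments with independent matches has been studied through negative dependence (Huber, 1963; Malinovsky and Moon, 2022; Malinovsky and Rinott, 2023). Our matches are dependent, but we use a conditional form of that idea.

Section 2 describes the model. Section 3 analyzes the winning score and the best responses. Section 4 proves existence, Section 5 derives the marginal distribution, and Section 6 concludes. Two longer proofs are given in the appendices.

\section{Model}

There are $n$ players, each of whom plays $m=n-1$ matches. We scale the budget to $m/2$. An \emph{allocation} is a vector $x\in\Lambda^m$ of bids with sum $m/2$, and its \emph{type} is the multiset of its entries. The game of interest has $\Lambda=[0,\infty)$. For the existence proof we also allow the grids $\Lambda=\{0,\delta,2\delta,\dots\}$, where $1/\delta\ge 2n$ is an even integer. The theorems concern $\Lambda=[0,\infty)$, and the lemmas cover the grids as well.

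The schedule is random: each player's bids are assigned to her opponents in uniformly random order, independently across players. A mixed strategy is therefore an exchangeable distribution $\mu$ over allocations. Let $X_i=(X_{ij})_{j\ne i}$ be the allocation of Player $i$ and $t_i$ its type. Her score is
\[
S_i=\sum_{j\ne i}w(X_{ij},X_{ji}),\qquad w(a,b)=\mathbf 1\{a>b\}+\tfrac12\mathbf 1\{a=b\}.
\]
A unit prize is divided equally among the players who attain $M=\max_iS_i$.

Let $u(x)$ be the expected prize of Player 1 when she plays $x$ and the others follow $\mu$. It does not depend on the order of the entries of $x$. The strategy $\mu$ is a \emph{symmetric equilibrium} if $u(x)\le1/n$ for all $x$. We then call $x$ \emph{optimal} if $u(x)=1/n$; this holds for $\mu$-almost every $x$.

Let $Y$ be one coordinate of $X\sim\mu$, and let $F$ be its distribution function, the \emph{marginal}. Define
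\[
p(z)=\E\, w(z,Y),\qquad \sigma(x)=\sum_jp(x_j),\qquad v(x)=\sum_jp(x_j)\bigl(1-p(x_j)\bigr).
\]
Given $X_1=x$, the score $S_1$ is a sum of independent terms, with mean $\sigma(x)$ and variance at most $v(x)$. Also $\E Y=\E p(Y)=\frac12$. Finally, put
\[
\theta=\sqrt{\frac{12\log n}{m}},\qquad D=\theta m,\qquad T=\frac m2+\frac D6,\qquad g(r)=r+\frac\theta2r(1-r).
\]

From now on $n$ is large and, unless stated otherwise, $\mu$ is a symmetric equilibrium. All estimates are uniform in $\Lambda$, in $\mu$, and in the allocations involved. The letter $c$ denotes positive constants, which may depend on a fixed parameter $\varepsilon$. A probability is \emph{negligible} if it is $O(n^{-k})$ for every $k$.

\section{Winner-takes-all payoff: the winning score}

In this section we show that the winning score is close to $T$, and deduce the mean and variance of the score under an optimal allocation.

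\subsection{Standard estimates}

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] Let $U$ be a sum of at most $m$ independent variables with values in $[-2,2]$, and define its \emph{level} by
\[
L(U)=\E U+\sqrt{2\Var U\log n}=\E U+D\sqrt{\Var U/(6m)}.
\]
For each $\varepsilon>0$ there is $c>0$ such that, for large $n$,
\[
\Pr(U\ge L(U)+\varepsilon D)\le n^{-1-c},\qquad \Pr(U\ge L(U)-\varepsilon D)\ge n^{-1+c}.
\]
\item[(b)] Suppose that a player uses a fixed type in random order, and that $k$ given opponents bid independently, with arbitrary distributions. Her points against them differ from their mean by more than $y$ with probability at most $2e^{-y^2/(8k)}$.
\item[(c)] Let $\phi$ be a function on $\Lambda$ or on $\Lambda\cap[0,2]$. If $\int\phi\,dH\le A$ for all distributions $H$ on at most two points with mean $\frac12$, then $\phi(z)\le A+\lambda(z-\frac12)$ for some $\lambda$ and all $z$ in the domain.
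\end{enumerate}
\end{lemma}

\begin{proof}
(a) The upper bound follows from Bernstein's inequality. If $L(U)-\E U\le\varepsilon D/2$, the lower bound follows from Chebyshev's inequality. Otherwise $\Var U$ has order $m$. The classical moderate deviation estimate for bounded summands (Petrov, 1975) then states that
\[
\log\Pr(U-\E U\ge y)=-(1+o(1))\,y^2/(2\Var U)
\]
for positive $y$ of order $D$. Take $y=L(U)-\E U-\varepsilon D/4$.

(b) Reveal the two bids of each match in turn. Two outcomes of one step can be coupled to differ only in that match and in at most one later match. The martingale differences are thus at most $2$, and Azuma's inequality applies.

(c) The assumption says that $\phi(\frac12)\le A$ and that $\frac{\phi(b)-A}{b-1/2}\le\frac{A-\phi(a)}{1/2-a}$ for $a<\frac12<b$. Choose $\lambda$ between these two families of ratios.
\end{proof}

\subsection{A first approximation}

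\begin{lemma}\label{lem:first}
We have $\sigma(x)\le m/2+O(D)$ for all $x$, and $|\sigma(x)-m/2|=O(D)$ for optimal $x$. Moreover, $p(z)\to\min(z,1)$ uniformly in $z\ge0$, and $\Pr(Y\ge2)=O(\theta)$.
\end{lemma}

\begin{proof}
A deviation by Player 1 changes each other score by at most one. By Hoeffding's inequality, whether or not she deviates, with probability at least $1-n^{-20}$ every $S_i$ is within $D+1$ of $\sigma(X_i)$. On this event, an advantage of $d=2D+3$ in $\sigma$ gives a strictly higher score.

Choose $s$ with $\mu(\sigma>s)\le\frac1{2n}\le\mu(\sigma\ge s)$. An allocation with $\sigma(x)\ge s+d$ would earn at least $\frac12-n^{-20}$, so there is none. In equilibrium, some player has $\sigma\ge s$ with probability at least $1-e^{-1/2}$. Hence the players with $\sigma>s-d$ collect a total expected prize of at least $\frac13$. This total equals $\mu(\sigma>s-d)$, because almost every allocation earns $1/n$. An allocation with $\sigma(x)\le s-2d$ therefore earns at most $(2/3)^m+n^{-20}$ and is not optimal. Since $\E\sigma(X)=m/2$, we get $|s-m/2|\le2d$. This proves the claims on $\sigma$.

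Let $H$ have mean $\frac12$ and give weights $1-q$ and $q$ to points $a\le b$ of $\Lambda$. Bid $b$ in $\lfloor qm\rfloor$ matches and $a$ in the others, and add the unused budget to any bid. This allocation has $\sigma\ge m\int p\,dH-1$. By Lemma~\ref{lem:tools}(c),
\[
p(z)\le\alpha_0+\lambda_0z\ \text{ on }\Lambda,\qquad \alpha_0+\lambda_0/2=\tfrac12+O(\theta).
\]
Taking $z=0$ and $z\to\infty$ gives $\alpha_0\ge0$ and $0<\lambda_0\le2$. On a grid, we add $2\delta$ to $\alpha_0$, so that the bound holds for all real $z\ge0$. Now
\[
\frac12=\int_0^\infty(1-p(z))\,dz\ge\frac{(1-\alpha_0)^2}{2\lambda_0}.
\]
It follows that $(1+\lambda_0)^2\le4\lambda_0+o(1)$, so $\lambda_0\to1$ and $\alpha_0\to0$. The nonnegative function $\min(1,\alpha_0+\lambda_0z)-p(z)$ then has integral $o(1)$, and monotonicity of $p$ gives uniform convergence. Finally, $\alpha_0+\lambda_0Y-p(Y)$ is nonnegative, has mean $O(\theta)$, and exceeds $\frac12$ when $Y\ge2$.
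\end{proof}

In particular, the atoms of $F$ are uniformly $o(1)$. Hence $\Var w(z,Y)=p(z)(1-p(z))+o(1)$, and $\E v(X)=m/6+o(m)$.

\subsection{Trading mean for variance}

Call a distribution $G$ on $\Lambda\cap[0,2]$ \emph{affordable} if its mean is at most $\frac12$. Let $\xi\sim G$ be independent of $X\sim\mu$, let $t$ be the type of $X$, and put $W=w(\xi,Y)$. Define
\[
\kappa(G)=\E\Var(W\mid\xi)-\Var\E(W\mid t).
\]
The second term removes the variance caused by the opponents' types, since luck of that kind may also help a rival.

\begin{lemma}\label{lem:tilt}
Fix $\varepsilon\in(0,1)$. Uniformly over affordable $G$ with $\kappa=\kappa(G)\ge\frac1{10}$,
\[
\Pr\Bigl(M< m\int p\,dG+D\sqrt{\kappa/6}-\varepsilon D\Bigr)\to0 .
\]
\end{lemma}

\begin{proof}
Denote this probability by $q$. Let Player 1 draw bids $\xi_2,\dots,\xi_n$ independently from $G$. While their sum exceeds $m/2$, she replaces a largest bid, which must exceed $\frac12$, by zero. She then adds the unused budget to one bid. This is a feasible mixed strategy, and the expected number of altered bids is $O(\sqrt m)=o(D)$.

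We bound its payoff by a change of measure, as in Cram\'er's method. Put
\[
h=W-\E(W\mid\xi)-\E(W\mid t)+\E W,\qquad \tau=(1-\varepsilon)\sqrt{2\log n/(\kappa m)}.
\]
Then $|h|\le2$, $\E(h\mid\xi)=\E(h\mid t)=0$, and $\E(Wh)=\E h^2=\kappa$. Under the new measure, let the pairs $(\xi_j,X_j)$ be independent, with density $1+\tau h_j$, where $h_j$ is computed with $Y=X_{j1}$. This preserves the law of $(\xi_j)_j$ and the law of $(t_j)_j$. By Chebyshev's inequality, with probability $1-o(1)$ under the new measure,
\[
S_1\ge m\int p\,dG+\tau\kappa m-o(D)>m\int p\,dG+D\sqrt{\kappa/6}-\varepsilon D/2,
\]
where we used $\kappa\le\frac14$.

Given $\xi_j$, $t_j$ and $X_{j1}$, the other bids of Player $j$ are still in uniformly random order. Exchange $X_{j1}$ with a uniformly chosen entry of $X_j$, possibly itself, independently for each $j$. The resulting allocations are independent with law $\mu$. Together with a fresh allocation for Player 1, they form an equilibrium tournament. An opponent's scores in the two tournaments differ by at most two plus the number of exchanges that selected the match against her. With probability $1-o(1)$, all these numbers are at most $\log n$. Thus, under the new measure, Player 1 is the sole winner with probability at least $q-o(1)$.

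Under the same measure, the log-likelihood ratio $\sum_j\log(1+\tau h_j)$ has mean $(1-\varepsilon)^2\log n+o(1)$ and variance $O(\log n)$. It is at most $(1-\varepsilon)\log n$ with probability $1-o(1)$. The actual payoff of the deviation is therefore at least $n^{-1+\varepsilon}(q-o(1))$. This cannot exceed $1/n$, so $q\to0$.
\end{proof}

\begin{lemma}\label{lem:affine}
For each $\varepsilon>0$, $\Pr(M\ge T-\varepsilon D)\to1$. Moreover, there are $\alpha\ge0$ and $\lambda$, with $\alpha\to0$ and $\lambda\to1$, such that
\begin{equation}\label{eq:affine}
g(p(z))\le\alpha+\lambda z\quad(z\ge0),\qquad \alpha+\frac\lambda2=\frac12+\frac\theta{12}+o(\theta).
\end{equation}
\end{lemma}

\begin{proof}
We first show that $\Pr(M\ge T_n)\to1$ implies $T_n\le T+o(D)$. By symmetry, the expected prize of Player 1 on the event $M<T_n$ is $o(1/n)$. Hence $\Pr(S_1\ge T_n\mid X_1=x)\ge\frac1{2n}$ for all $x$ in a set of measure $1-o(1)$. For these $x$, Lemma~\ref{lem:tools}(a) gives
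\[
\sigma(x)+D\sqrt{v(x)/(6m)}\ge T_n-o(D).
\]
The left side is $m/2+O(D)$ for all optimal $x$, and by Jensen's inequality its mean is at most $T+o(D)$. The claim follows.

Let $\hat F$ be the law of $\min(Y,2)$. By Lemma~\ref{lem:first}, $\int p\,d\hat F=\frac12-O(\theta^2)$. For $\xi\sim\hat F$ we also have $\E(W\mid t)=1-\sigma(t)/m+O(\theta)=\frac12+O(\theta)$ almost surely. Fix $\gamma\in[0,\frac1{10}]$, let $H$ be affordable, and put $G=(1-\gamma)\hat F+\gamma H$. Then $\Var\E(W\mid t)\le\gamma^2/4+o(1)$, so $\kappa(G)\ge\frac1{10}$ and
\[
\kappa(G)=\frac16+\gamma\Bigl(\int p(1-p)\,dH-\frac16\Bigr)+O(\gamma^2)+o(1).
\]
Lemma~\ref{lem:tilt} with $\gamma=0$ proves the assertion on $M$. For $\gamma>0$, that lemma and the claim above give $\int p\,dG+\theta\sqrt{\kappa(G)/6}\le\frac12+\frac\theta6+o(\theta)$. Expanding the square root, we obtain
\[
\gamma\Bigl(\int g(p)\,dH-\frac12-\frac\theta{12}\Bigr)\le O(\gamma^2\theta)+o(\theta).
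\]
Since $\gamma$ is arbitrarily small, $\int g(p)\,dH\le\frac12+\frac\theta{12}+o(\theta)$ uniformly in $H$.

Lemma~\ref{lem:tools}(c) now gives \eqref{eq:affine} on $\Lambda\cap[0,2]$. Taking $z=0$ and $z=1$ shows that $\alpha\ge0$ and $\alpha+\lambda\ge1-o(1)$. Hence $\alpha\to0$ and $\lambda\to1$. Since $g$ is increasing on $[0,1]$ and $g(1)=1$, the bound extends to all $z\ge0$, after adding $2\delta$ to $\alpha$ on a grid.
\end{proof}

\subsection{Best responses}

Payoffs are of order $1/n$, so a rarely used allocation could still earn its payoff in the few tournaments where the winning score is low. The next lemma, proved in Appendix~\ref{app:tail}, excludes this.

\begin{lemma}\label{lem:tail}
Fix $\varepsilon>0$. For any given set of at least $n/2$ players, the equilibrium probability that they all score less than $T-\varepsilon D$ is $O(n^{-100})$.
\end{lemma}

Let $N_-(z)$ and $N_+(z)$ be the fractions of the entries of $X\sim\mu$ strictly below and strictly above $z$, and put $\rho(z)=\E[N_-(z)N_+(z)]$.

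\begin{lemma}\label{lem:opt}
Whatever allocation Player 1 uses, $L(S_1)\le T+o(D)$. If $x$ is optimal, then
\[
\sigma(x)=\frac m2+o(D),\qquad v(x)=\frac m6+o(m),\qquad \sum_j\rho(x_j)\ge cm,
\]
and at least $m/4$ entries of $x$ lie in $[0.1,0.9]$.
\end{lemma}

\begin{proof}
Put $q=v(x)/m$. Summing \eqref{eq:affine} over the entries of $x$ gives $\sigma(x)+Dq/2\le m/2+D/12+o(D)$. Therefore
\[
L(S_1)\le\sigma(x)+D\sqrt{q/6}\le T-\frac D2\Bigl(\sqrt q-\sqrt{1/6}\Bigr)^2+o(D).
\]
If $x$ is optimal, Lemma~\ref{lem:tail} implies $\Pr(S_1\ge T-\varepsilon D-1)\ge\frac1{2n}$ for every fixed $\varepsilon>0$. Hence $L(S_1)\ge T-o(D)$, which forces $q\to\frac16$ and $\sigma(x)=m/2+o(D)$. If fewer than $m/4$ entries were in $[0.1,0.9]$, we would have $q\le0.13+o(1)$, a contradiction.

It remains to show that $\rho(z)\ge c$ on $[0.1,0.9]$. Let $A_+$ and $A_-$ be the averages of the positive and negative parts of $p(y)-p(z)$ over the entries $y$ of $X$. Then $A_\pm\le N_\pm(z)$. By Lemma~\ref{lem:first}, $\E A_\pm\ge\frac1{200}-o(1)$, and $A_+-A_-=\frac12-p(z)+O(\theta)$ almost surely. Thus $\E\min(A_+,A_-)\ge\frac1{200}-o(1)$, and $\rho(z)$ is at least the square of this expectation.
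\end{proof}

\section{Winner-takes-all payoff: existence of equilibrium}

In this section we rule out atoms and obtain an equilibrium as a limit of grid equilibria. The main step is the following lemma, proved in Appendix~\ref{app:local}. It rests on the fact that an extra point is worth almost the same against every opponent, whichever optimal allocation that opponent uses.

\begin{lemma}\label{lem:local}
Let $x$ be optimal, and let the allocation $y$ differ from $x$ in at most three entries. Put $\Delta_j=p(y_j)-p(x_j)$ and $\|\Delta\|=\sum_j|\Delta_j|$. For large $n$,
\[
\text{\rm(a)}\ \ \sum_j\Delta_j\le\tfrac17\|\Delta\|,\qquad\qquad
\text{\rm(b)}\ \ \sum_j\Delta_j\le O(\theta)\|\Delta\|+n^{-2/3}.
\]
\end{lemma}

Part (a) says that such a deviation gains at most $\frac43$ times as many expected points as it gives up.

\begin{lemma}\label{lem:atoms}
Fix a sufficiently large $n$. Let $\mu_k$ be symmetric equilibria, either all for $\Lambda=[0,\infty)$ or for grids with mesh tending to zero. If $\mu_k$ converges weakly to a strategy $\mu$, then the marginal $F$ of $\mu$ has no atoms.
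\end{lemma}

\begin{proof}
Let $Z^k\sim\mu_k$, and let $p_k$ be the function $p$ of $\mu_k$. By passing to a subsequence and using Skorokhod's representation, we may assume that $Z^k\to Z\sim\mu$ and $p_k(Z^k_j)\to P_j$ almost surely, for $j=1,\dots,m$. Then $F(Z_j-)\le P_j\le F(Z_j)$. Put
\[
a_j^+=F(Z_j)-P_j,\qquad a_j^-=P_j-F(Z_j-),
\]
so that $a_j=a_j^++a_j^-$ is the mass of $F$ at $Z_j$.

The symmetry of $w$ gives $\E[P_j;\,b<Z_j\le b']=\frac12(F(b')^2-F(b)^2)$ at continuity points $b<b'$ of $F$. Shrinking the interval to an atom $z$, we see that $a_j^+/a_j$ has conditional mean $\frac12$ given $Z_j=z$.

Let $i,i',j$ be distinct, with $Z_j>0$. In $Z^k$, move a feasible amount $\eta_k\to\eta\in(0,Z_j/2)$ from entry $j$ to each of the entries $i$ and $i'$. Apply Lemma~\ref{lem:local}(a) and let $k\to\infty$. Then let $\eta\downarrow0$ through values for which the three new bids are not atoms. We obtain
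\begin{equation}\label{eq:ties}
a_i^++a_{i'}^+\le\tfrac43\,a_j^-.
\end{equation}

Call entry $j$ \emph{exposed} if $Z_j>0$ and $a_j^+>\frac25a_j$. At most two entries are exposed, because three of them would violate \eqref{eq:ties}, taking for $j$ the one with the smallest $a_j$. Let $\beta$ be the total mass of the positive atoms of $F$. By the conditional mean found above, each entry is exposed with probability at least $\beta/6$. Hence some entry is exposed with probability at least $m\beta/12$.

In that event, \eqref{eq:ties} shows that every positive entry of $Z$ is an atom. There are at least $m/4$ positive entries, by Lemma~\ref{lem:opt}. Since the expected number of entries at positive atoms is $m\beta$,
\[
m\beta\ge\frac m4\cdot\frac{m\beta}{12}.
\]
For $m>48$ this gives $\beta=0$. Finally, an atom at zero would make some $a_i^+$ positive with positive probability, and \eqref{eq:ties} would then produce a positive atom.
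\end{proof}

\begin{theorem}\label{thm:exist}
There is $n_0$ such that, for every $n\ge n_0$, the winner-takes-all game has a symmetric equilibrium, and the marginal of every symmetric equilibrium has no atoms. In particular, for these $n$, no symmetric equilibrium is pure, and draws have probability zero in all of them.
\end{theorem}

\begin{proof}
The absence of atoms is Lemma~\ref{lem:atoms} for a constant sequence.

Each grid game is finite and symmetric, so it has a symmetric equilibrium (Nash, 1951). Let the mesh tend to zero and choose a weakly convergent sequence $\mu_k\to\mu$ of such equilibria. The limit is exchangeable, and its marginal has no atoms by Lemma~\ref{lem:atoms}. Given an allocation $y$, choose grid allocations $y^k\to y$. When Player 1 plays $y$ and the others follow $\mu$, almost surely no match is drawn. The prize is locally constant at profiles without draws. Hence the payoff of $y$ against $\mu$ is the limit of the payoffs of $y^k$ against $\mu_k$, and is at most $1/n$.
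\end{proof}

\begin{remark}
The absence of atoms requires a lower bound on $n$. With three players, Nathaniel and Hassin (2026) show that the only symmetric equilibrium is the equal split, in which every match is drawn.
\end{remark}

\section{Winner-takes-all payoff: the marginal distribution}

In this section we describe all symmetric equilibria of a large tournament. Let $Q(r)=\inf\{z:F(z)\ge r\}$. A Blotto strategy has $Q(r)=r$.

\begin{theorem}\label{thm:shape}
As $n\to\infty$, the following hold uniformly over the symmetric equilibria of the winner-takes-all game.
\begin{enumerate}
\item[(a)] $\displaystyle\sup_{0<r\le1}\Bigl|Q(r)-r-\frac\theta6\,r(2-3r)\Bigr|=o(\theta)$.
\item[(b)] Every pure best response $x$ satisfies $\frac1m\sum_j(x_j-\frac12)^2=\frac1{12}+o(1)$.
\item[(c)] $(M-m/2)\big/\sqrt{(m\log n)/3}\to1$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
For (c), note that $D/6=\sqrt{(m\log n)/3}$. The lower bound is in Lemma~\ref{lem:affine}. The upper bound follows from Lemmas~\ref{lem:opt} and~\ref{lem:tools}(a) and a union bound.

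Fix $\eta\in(0,0.01)$. Suppose that an optimal allocation has an entry of at least $1+\eta$. Moving $\eta$ from it to an entry in $[0.1,0.9]$ gains $\eta+o(1)$ expected points and gives up $o(1)$, contrary to Lemma~\ref{lem:local}(a). All entries of optimal allocations are therefore at most $1+o(1)$, and so $p(x_j)=x_j+o(1)$. Part (b) now follows from $v(x)=m/6+o(m)$.

We turn to (a). By Theorem~\ref{thm:exist}, $p=F$ is continuous. By \eqref{eq:affine}, the function
\[
\psi(z)=\alpha+\lambda z-g(F(z))
\]
is nonnegative, and $\int\psi\,dF=\alpha+\lambda/2-\int_0^1g=o(\theta)$. We will show that $\psi=o(\theta)$ uniformly on the support of $F$.

Let $z_1=(1-\alpha)/\lambda=1+o(1)$, and consider the set
\[
\{(z,r):\ 0\le z\le z_1,\ F(z)<r<1,\ g(r)<\alpha+\lambda z\}.
\]
Its section at $z\in[0,z_1]$ has length at least $\psi(z)/2$, since $0<g'\le2$. Its section at $r$ has length at most $\psi(Q(r))/\lambda$. Computing its area in both ways gives
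\begin{equation}\label{eq:area}
\int_0^{z_1}\psi(z)\,dz=o(\theta).
\end{equation}

Let $z$ be an entry of an optimal allocation, and let $z'\in[0.1,0.9]$ be another entry. Replace them by $z+s$ and $z'-s$, where $s\in(\eta,2\eta)$ if $z\le\frac12$ and $s\in(-2\eta,-\eta)$ otherwise. Both new bids lie in $[0,z_1]$. By \eqref{eq:area}, we can choose $s$ so that $\psi(z+s)+\psi(z'-s)=o(\theta)$.

Put $\Psi=\psi(z)+\psi(z')$. The two changes in $g(F(\cdot))$ sum to $\Psi-o(\theta)$, and each has absolute value at most $2\lambda\eta+\Psi+o(\theta)$. Since $g'=1+O(\theta)$, Lemma~\ref{lem:local}(b) gives
\[
\Psi\le O(\theta)(\eta+\Psi)+o(\theta),
\]
where the constant in $O(\theta)$ does not depend on $\eta$. As $\eta$ is arbitrarily small, $\psi(z)=o(\theta)$. By continuity, this holds on the whole support of $F$.

Consequently $\lambda Q(r)=g(r)-\alpha+o(\theta)$ uniformly in $r$. Letting $r\downarrow0$ and using $Q\ge0$ and $\alpha\ge0$, we get $\alpha=o(\theta)$. Then $\lambda=1+\theta/6+o(\theta)$ by \eqref{eq:affine}, and dividing by $\lambda$ proves (a).
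\end{proof}

\begin{remark}
The largest equilibrium bid is $Q(1)=1-\theta/6+o(\theta)$, so no Blotto strategy is a symmetric equilibrium when $n$ is large. Up to $o(\theta)$, the quantiles in (a) are those of the density proportional to $e^{\theta z}$ on $[0,1-\theta/6]$. This agrees qualitatively with the shape that Nathaniel and Hassin (2026) found numerically. The theorem concerns quantiles only, and at this order it does not distinguish an exponential density from a linear one.
\end{remark}

\section{Conclusion}

We proved that the winner-takes-all tournament has exact symmetric equilibria when the number of players is large, and found their marginal to second order. Table~\ref{tab:results} places these results next to those of Nathaniel and Hassin (2026).

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Players & Symmetric equilibria & Source\\ \hline
$n=3$ & the equal split, unique & Nathaniel and Hassin\\ \hline
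$n=4,5$ & numerical approximations & Nathaniel and Hassin\\ \hline
$n\ge n_0$ & exist, all with atomless marginals & Theorem~\ref{thm:exist}\\ \hline
$n\to\infty$ & $Q(r)=r+\frac\theta6r(2-3r)+o(\theta)$ & Theorem~\ref{thm:shape}\\ \hline
\end{tabular}
\caption{The winner-takes-all payoff.}
\label{tab:results}
\end{table}

The two payoff schemes have the same limiting marginal but different best responses. Under total points, every allocation with bids at most $1$ is a best response to a Blotto strategy. Under winner-takes-all, every best response in a large symmetric equilibrium must spread its bids with variance close to $\frac1{12}$. The champion also finishes closer to the average than in a league decided by fair coins, where her lead is about $\sqrt{(m\log n)/2}$ (Huber, 1963; Malinovsky and Moon, 2022).

Several questions remain. We have not computed $n_0$, and our proof does not give existence for $4\le n<n_0$. We also do not know whether the equilibrium marginal is unique for fixed $n$, or whether it has a density.

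\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

We fix $\varepsilon\in(0,\frac12)$ and prove the lemma with $9\varepsilon$ in place of $\varepsilon$. Let $p_t(z)$ be the average of $w(z,y)$ over the entries $y$ of a type $t$. For a type $s$ and $\mathbf t=(t_2,\dots,t_n)$, define
\[
\zeta(s,\mathbf t)=\E(S_1\mid t_1=s,\mathbf t)-\sigma(s)=\frac1m\sum_{z\in s}\sum_{j\ge2}\bigl(p_{t_j}(z)-p(z)\bigr).
\]
This is the advantage that the opponents' types give to $s$.

\emph{Step 1: the size of $\zeta$.} We have $|\zeta|\le\Xi$, where $\Xi=\sup_z|\sum_{j\ge2}(p_{t_j}(z)-p(z))|$. In turn $\Xi\le\E(\Xi'\mid\mathbf t)$, where $\Xi'=\sup_z|\sum_{j\ge2}(w(z,X_{j1})-p(z))|$. The Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) gives $\Pr(\Xi'>y)\le2e^{-2y^2/m}$. Hence $\E\Xi=o(D)$. Since $\Xi\le4D+m\Pr(\Xi'>4D\mid\mathbf t)$, Markov's inequality also gives $\Pr(\Xi>5D)\le n^{-300}$.

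Next,
\[
\int\zeta(s,\mathbf t)\,d\mu(s)=\sum_{j\ge2}\Bigl(\frac12-\frac{\sigma(t_j)}m\Bigr).
\]
The terms are independent, centered, and $O(\theta)$ by Lemma~\ref{lem:first}. By Hoeffding's inequality, their sum is below $-\varepsilon D$ with negligible probability. Combining this with $\zeta\le5D$, we find that for $\mathbf t$ outside a set of probability $O(n^{-300})$,
\begin{equation}\label{eq:shock}
\mu\{s:\zeta(s,\mathbf t)\ge-2\varepsilon D\}\ge\varepsilon/6.
\end{equation}

\emph{Step 2: the score without this advantage.} Put $U=S_1-\zeta(t_1,\mathbf t)$. Define $\Xi^*$ like $\Xi$, but summing over all $n$ players, so that $|\Xi^*-\Xi|\le1$. The event that $M<T-\varepsilon D$ or $\Xi^*>\varepsilon D-1$ is symmetric in the players. It has probability $o(1)$ by Lemma~\ref{lem:affine} and Step 1, so Player 1 earns $o(1/n)$ on it. Hence, for all $s$ in a set $\mathcal S$ of measure $1-o(1)$,
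\[
\Pr(U\ge T-2\varepsilon D\mid t_1=s)\ge\frac1{2n}.
\]
Given $X_1$, the variable $U$ is a sum of $m$ independent terms in $[-2,2]$, and its law depends only on $t_1$. The upper bound in Lemma~\ref{lem:tools}(a) shows that its level is at least $T-3\varepsilon D$. The lower bound then gives a constant $c\in(0,1)$, fixed for the rest of this proof, such that
\[
\Pr(U\ge T-4\varepsilon D\mid t_1=s)\ge n^{-1+c}\qquad(s\in\mathcal S).
\]

\emph{Step 3: conditioning on the opponents' types.} Fix $s\in\mathcal S$. The vectors $\mathbf t$ with $\Pr(U\ge T-4\varepsilon D\mid s,\mathbf t)\ge n^{-1+c}/2$ form a set of probability at least $1/n$. In a product of $m$ probability spaces, two sets at Hamming distance at least $y$ have probabilities with product at most $e^{-y^2/m}$, by the bounded differences inequality (McDiarmid, 1989). So every $\mathbf t$ outside a negligible set differs from a vector of this kind in at most $n^{0.6}$ places.

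Couple the two tournaments by using the same $X_1$ and the same bids for the unchanged opponents. Note that $U=\sigma(s)+S_1-\E(S_1\mid s,\mathbf t)$. The two values of $U$ thus differ only through the centered points against the changed opponents. By Lemma~\ref{lem:tools}(b), they differ by more than $\varepsilon D$ with negligible probability. Therefore
\[
\Pr(U\ge T-5\varepsilon D\mid s,\mathbf t)\ge n^{-1+c}/3.
\]
By Fubini's theorem and Markov's inequality, for every $\mathbf t$ outside a negligible set this holds for a set of $s$ of measure $1-o(1)$. Together with \eqref{eq:shock}, it gives
\begin{equation}\label{eq:cond}
\Pr(S_1\ge T-7\varepsilon D\mid\mathbf t)\ge\frac\varepsilon{21}\,n^{-1+c}
\end{equation}
for $\mathbf t$ outside a set of probability $O(n^{-300})$.

\emph{Step 4: many candidates.} Let $A$ consist of $\lceil n^{1-c/2}\rceil$ of the given players, and let $B$ be the set of all other players. For $i\in A$, let $S_i^B$ be her points against $B$. By Lemmas~\ref{lem:first} and~\ref{lem:tools}(b), outside a negligible event,
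\begin{equation}\label{eq:inside}
\bigl|S_i-S_i^B-|A|/2\bigr|\le\varepsilon D\qquad(i\in A).
\end{equation}
Put $b=T-|A|/2-8\varepsilon D$ and $\mathbf t_B=(t_j)_{j\in B}$. By \eqref{eq:cond} for Player $i$, \eqref{eq:inside}, and Markov's inequality,
\[
q:=\Pr(S_i^B\ge b\mid\mathbf t_B)\ge n^{-1+2c/3}
\]
for $\mathbf t_B$ outside a set of probability $O(n^{-300})$.

We use the following results of Joag-Dev and Proschan (1983). A uniformly random ordering of fixed numbers is negatively associated. This property is preserved by independent unions, and by applying nonincreasing functions to disjoint subfamilies. It implies that joint lower tail probabilities are at most the products of the individual ones.

Given $\mathbf t_B$ and $(X_i)_{i\in A}$, the scores $S_i^B$ are nonincreasing functions of the disjoint families $(X_{ji})_{j\in B}$, so these results apply. Averaging over the independent allocations $X_i$ gives
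\[
\Pr(S_i^B<b\text{ for all }i\in A\mid\mathbf t_B)\le(1-q)^{|A|}\le\exp(-n^{c/6}).
\]
By \eqref{eq:inside}, some player in $A$ scores at least $T-9\varepsilon D$, except with probability $O(n^{-300})$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

We first show that moving one score by a point hardly changes probabilities.

\begin{lemma}\label{lem:shift}
Let $J\subset I$ be sets of players with $|I|\le5$, and let $i\in I\setminus J$. Fix the allocations of the players in $I$, that of Player $i$ being optimal, and let the others follow $\mu$. Let $R_k$ be the points of Player $k$ against players outside $J$, and put $V=\bigl((R_k)_{k\in I\setminus\{i\}},\ \max_{k\notin I}R_k\bigr)$. Then, for all $a$ and $b$,
\[
\Pr(R_i=a+1,\,V=b)=(1+O(\theta))\Pr(R_i=a,\,V=b)+O(n^{-100}).
\]
\end{lemma}

\begin{proof}
Arrange the players outside $I$, except possibly one, in disjoint pairs $(k,k')$ with $\rho(X_{ik})\ge\rho(X_{ik'})$. Condition on all bids, except for the order in which each first member $k$ assigns her two bids $\{X_{ki},X_{kk'}\}$ to $i$ and $k'$. By exchangeability, these orders are independent fair bits. The bit of $(k,k')$ affects only $R_i$, $R_k$ and $R_{k'}$.

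Call this bit \emph{active} if $X_{ik}$ lies strictly between the two bids. An active bit decides whether $i$ beats $k$ or loses to $k$. The bits are active independently, with probabilities at least $2\rho(X_{ik})$. By Lemma~\ref{lem:opt}, at least $cm$ bits are active outside a negligible event. Condition also on the inactive bits.

For each active bit, $\max(R_k,R_{k'})$ has at most two possible values. List the active bits in decreasing order of the larger value, and condition on the first $\lceil\log^2n\rceil$ of them. Outside a negligible event, one of these attains its larger value. In that case $V$ does not depend on the remaining $N\ge cm/2$ active bits, and $R_i$ is a constant plus a $\mathrm{Bin}(N,\frac12)$ variable. Within $3D$ of $N/2$, consecutive binomial probabilities have ratio $1+O(\theta)$. Further out, they are $O(n^{-100})$ by Hoeffding's inequality.
\end{proof}

We refer to an application of this lemma as \emph{shifting} $R_i$. A shift by at most $1/\theta$ points changes probabilities by a bounded factor. Below, the additive errors total $O(n^{-50})$. Step 1 shows that they can be absorbed in the other error terms, so we omit them.

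Let Player 1 play the optimal allocation $x$. Let $J$ be a set of three opponents that includes all those with $y_j\ne x_j$, and let $K$ be the set of remaining opponents. Define $R_k$ as in Lemma~\ref{lem:shift}, and put
\[
R_K=\max_{k\in K}R_k,\qquad R_J=\max_{j\in J}R_j,\qquad Z=R_1-R_K,\qquad \pi=\Pr\bigl(Z\in\{0,\tfrac12\}\bigr).
\]
The vector $(R_k)_{k\notin J}$ is independent of $X_J=(X_j)_{j\in J}$. Whenever we condition on opponents' allocations, we may assume that they are optimal. By Lemma~\ref{lem:tail}, for every fixed $\varepsilon>0$,
\begin{equation}\label{eq:RK}
\Pr(R_K<T-\varepsilon D)=O(n^{-100}).
\end{equation}

\emph{Step 1: a lower bound on $\pi$.} Since $u(x)=1/n$, we have $\Pr(Z\ge-4)\ge1/n$. By \eqref{eq:RK} and Lemmas~\ref{lem:opt} and~\ref{lem:tools}(a), $\Pr(Z>2\varepsilon D)=o(1/n)$. For small $\varepsilon$, some integer $h\in[-4,2\varepsilon D]$ therefore satisfies $\Pr(Z\in\{h,h+\frac12\})\ge1/(nD)$. Shifting $R_1$ by $-h$ loses at most a factor $e^{O(\varepsilon\theta D)}=n^{O(\varepsilon)}$. As $\varepsilon$ is arbitrary,
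\begin{equation}\label{eq:pi}
\pi\ge n^{-3/2-o(1)},\qquad\text{and so}\qquad \theta/\pi\le n^{1+o(1)}.
\end{equation}
Shifting also gives $\Pr(|Z|\le4)=O(\pi)$.

\emph{Step 2: the leading opponent is usually well ahead.} Let $\mathcal A$ be the event that some $\ell\in K$ has $R_\ell\ge R_k+5$ for all other $k\in K$. Define
\[
P_\ell(h)=\Pr\Bigl(|R_1-R_\ell|\le4,\ \ h\le R_\ell-\max_{k\in K\setminus\{\ell\}}R_k<h+1\Bigr).
\]
Take $I=J\cup\{1,\ell\}$ and shift first $R_1$ and then $R_\ell$. This gives $P_\ell(h+1)=(1+O(\theta))P_\ell(h)$. The events with $h\ge5$ are disjoint for distinct pairs $(\ell,h)$, and each implies $|Z|\le4$. Hence
\begin{equation}\label{eq:isolated}
\Pr(|Z|\le4,\ \mathcal A^c)\le\sum_\ell\sum_{h=0}^4P_\ell(h)\le O(\theta)\sum_\ell\sum_{5\le h\le1/\theta}P_\ell(h)=O(\theta\pi).
\end{equation}

\emph{Step 3: the players in $J$ are rarely her rivals.} Let $\mathcal B$ be the event that $R_1\ge R_K-4$ and $R_J\ge R_K-4$. We claim that
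\begin{equation}\label{eq:rival}
\Pr(\mathcal B\mid X_J)\le n^{-1-c}\ \text{ almost surely},\qquad \Pr(\mathcal B)=O(n^{-1.9}).
\end{equation}
By \eqref{eq:RK}, we may restrict attention to $R_K\ge T-\varepsilon D$, for a small fixed $\varepsilon$.

On $\mathcal B$, some $j\in J$ then has $R_1+R_j\ge2T-2\varepsilon D-8$. Given $X_J$, the sum $R_1+R_j$ is within one of the independent sum $U=\sum_{k\in K}(W_k+W_k')$, where $W_k=w(x_k,X_{k1})$ and $W_k'=w(X_{jk},X_{kj})$. Given also $t_k$, the bids $X_{k1}$ and $X_{kj}$ are sampled without replacement, so $W_k$ and $W'_k$ have conditional covariance $O(1/m)$. Thus
\[
\Var(W_k-W_k')\ge\E\Var(W_k\mid t_k)-O(1/m)\ge\rho(x_k)-O(1/m).
\]
Now use $\Var(W_k+W_k')=2\Var W_k+2\Var W_k'-\Var(W_k-W_k')$. By Lemma~\ref{lem:opt}, $\E U=m+o(D)$ and $\Var U\le(\frac23-c)m$. Hence $L(U)\le2T-c'D$ for an absolute constant $c'>0$. For $\varepsilon<c'/4$, Lemma~\ref{lem:tools}(a) gives the first bound in \eqref{eq:rival}.

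For the second bound we use the actual scores. On $\mathcal B$, we have $S_1\ge T':=T-\varepsilon D-4$, and some $j\in J$ has $S_j\ge S_k-8$ for all $k\ne1$. Fix $j$, and shift $S_j$ by $11$, using Lemma~\ref{lem:shift} with the sets $\emptyset\subset\{1,j\}$. The probability of the event just described is at most $2q$, where
\[
q=\Pr(S_1\ge T',\ S_j\ge S_k+3\text{ for all }k\ne1,j).
\]
For any opponent $\ell$, exchanging the bids $x_j$ and $x_\ell$ changes $S_1$ by at most two and every other score by at most one. Relabeling $j$ and $\ell$ restores the allocation $x$. So, with probability at least $q$, we have $S_1\ge T'-2$ and $\ell$ is the unique best opponent. These $m$ events are disjoint. Bernstein's inequality and Lemma~\ref{lem:opt} now give
\[
mq\le\Pr(S_1\ge T'-2)\le n^{-(1-6\varepsilon)^2+o(1)}\le n^{-0.9}
\]
for small $\varepsilon$. This proves \eqref{eq:rival}.

\emph{Step 4: the value of half a point.} Condition on $X_J$. Prescribe arbitrary results for the three matches of Player 1 against $J$, and leave all other matches, and the variables $R_k$, as they were. The resulting scores satisfy $-1\le S_k-R_k\le3$ for all $k$. Let $\Gamma\in[0,1]$ be the increase in her prize when one prescribed result is improved by half a point.

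Let $\Gamma'=\frac12$ if $\mathcal A$ holds, with leader $\ell$, and $S_1-S_\ell\in\{-\frac12,0\}$ before the improvement. Otherwise let $\Gamma'=0$. Given $X_J$ and $X_\ell$, the quantity $(S_1-S_\ell)-(R_1-R_\ell)$ is a fixed multiple of $\frac12$ in $[-3,3]$. Of two consecutive multiples of $\frac12$, exactly one is an integer. Bounded shifts of $R_1$, with $I=J\cup\{1,\ell\}$, therefore turn the condition on $S_1-S_\ell$ into $Z\in\{0,\frac12\}$. Summing over $\ell$ and using \eqref{eq:isolated}, we get
\[
\E(\Gamma'\mid X_J)=\pi/2+O(\theta\pi).
\]

Observe that $\Gamma\ne0$ implies $|R_1-\max(R_K,R_J)|\le4$, and that $\Gamma'\ne0$ implies $|Z|\le4$. If $\mathcal A$ holds and $R_J<R_K-4$, then $\ell$ is the unique best opponent before and after the improvement, and $\Gamma=\Gamma'$. So $\Gamma\ne\Gamma'$ is possible in only two cases:
\begin{itemize}
\item $|Z|\le4$ and $\mathcal A$ fails. By \eqref{eq:isolated}, this has probability $O(\theta\pi)$.
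\item $\mathcal B$ holds and $R_1$ is within $4$ of $R_K$ or of $R_J$. For given $R_K$ and $R_J$, this leaves $O(1)$ values of $R_1$. Shifting $R_1$ upwards by $1,2,\dots,\lfloor1/\theta\rfloor$ preserves $\mathcal B$, so this case has probability $O(\theta)\Pr(\mathcal B\mid X_J)$.
\end{itemize}
We conclude that
\begin{equation}\label{eq:half}
\E(\Gamma\mid X_J)=\pi/2+O(\theta\pi)+O(\theta)\Pr(\mathcal B\mid X_J).
\end{equation}

\emph{Step 5: the deviation.} Given $X_J$, replacing $x$ by $y$ changes the result against $j$ by $2|w(y_j,X_{j1})-w(x_j,X_{j1})|$ half points, in the direction of $y_j-x_j$. This number is at most two and has mean $2|\Delta_j|$. Apply \eqref{eq:half} to each half point, take expectations, and use \eqref{eq:pi} and \eqref{eq:rival}. This gives
\[
0\ge\frac{u(y)-u(x)}\pi\ge\sum_j\Delta_j-O(\theta)\|\Delta\|-\min\bigl(n^{-c+o(1)}\|\Delta\|,\ n^{-0.9+o(1)}\bigr).
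\]
Both parts of the lemma follow. \hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Barelli, P., Govindan, S., and Wilson, R. (2014). Competition for a majority. \emph{Econometrica} 82, 271--314.
\item Boix-Adser\`a, E., Edelman, B. L., and Jayanti, S. (2020). The multiplayer Colonel Blotto game. arXiv:2002.05240.
\item Dasgupta, P. and Maskin, E. (1986). The existence of equilibrium in discontinuous economic games, I: Theory. \emph{Review of Economic Studies} 53, 1--26.
\item Hart, S. (2008). Discrete Colonel Blotto and General Lotto games. \emph{International Journal of Game Theory} 36, 441--460.
\item Huber, P. J. (1963). A remark on a paper of Trawinski and David entitled ``Selection of the best treatment in a paired-comparison experiment''. \emph{Annals of Mathematical Statistics} 34, 92--94.
\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. \emph{Annals of Statistics} 11, 286--295.
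\item Liu, Y., Ni, B., Shen, W., Wang, Z., and Zhang, J. (2024). Multiplayer General Lotto game. arXiv:2401.14613.
\item Malinovsky, Y. and Moon, J. W. (2022). On the negative dependence inequalities and maximal score in round-robin tournament. \emph{Statistics and Probability Letters} 185, 109432.
\item Malinovsky, Y. and Rinott, Y. (2023). On tournaments and negative dependence. \emph{Journal of Applied Probability}; arXiv:2206.08461.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item Myerson, R. B. (1993). Incentives to cultivate favored minorities under alternative electoral systems. \emph{American Political Science Review} 87, 856--869.
\item Nash, J. (1951). Non-cooperative games. \emph{Annals of Mathematics} 54, 286--295.
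\item Nathaniel, A. and Hassin, R. (2026). A resource allocation tournament. arXiv:2610.31418.
\item Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.
\item Roberson, B. (2006). The Colonel Blotto game. \emph{Economic Theory} 29, 1--24.
\item Sion, M. and Wolfe, P. (1957). On a game without a value. In \emph{Contributions to the Theory of Games III}, 299--306. Princeton University Press.
\item Skinner, B. (2011). Scoring strategies for the underdog: a general, quantitative method for determining optimal sports strategies. \emph{Journal of Quantitative Analysis in Sports} 7(4).
\item Whitmeyer, M. (2026). Distributional competition. arXiv:2601.22112.
\end{list}

\end{document}
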